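# A Short Proof of Almost Sure Convergence of Networked Policy Gradient in Markov Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aydın and Eksin showed that networked policy gradient play drives the gradient of the potential of a Markov potential game to zero almost surely. We give a short, self-contained proof under their assumptions, including general state and action spaces, unbounded score functions, time-varying networks, and initial belief errors with only a first moment. The key observation is that the cube of the gradient norm has finite expected total variation along the iterates. It therefore converges, and its limit must be zero. The proof uses no martingale convergence theorem and no argument about excursions between two levels. It covers all non-summable, square-summable stepsizes and also yields their iteration complexity.

## I. Introduction

In a Markov potential game, each agent's policy gradient is a block of the gradient of one function $\Phi$. Simultaneous policy gradient updates then perform stochastic gradient ascent on $\Phi$. In the networked policy gradient play of Aydın and Eksin [1], each policy also depends on the parameters of the other agents, which are known only through a consensus process. The ascent direction is consequently both noisy and biased. The main theorem of [1] states that $\nabla\Phi(\theta_t)\to0$ almost surely nonetheless.

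In this paper, we reprove that theorem (Theorem 1) and the accompanying complexity bound (Theorem 2). Write $X_t=\|\nabla\Phi(\theta_t)\|$ and let $\alpha_t$ be the stepsize. The usual ascent inequality gives $\sum_t\alpha_t\mathbb E X_t^2<\infty$, which by itself yields only $\liminf X_t=0$. One step moves $X_t$ by order $\alpha_t$, so to first order it moves $X_t^3$ by order $\alpha_tX_t^2$. This is the quantity already known to be summable, and so $X_t^3$ converges (Lemma 4). The other ingredients are one likelihood-ratio estimate (Lemmas 1–2) and one contraction estimate for the beliefs (Lemma 3).

### A. Related Literature and Contributions

The proof in [1] applies the Robbins–Siegmund theorem [2]. It then rules out infinitely many excursions of $X_t$ between two levels by contradiction, as in the single-agent analysis of [3].

For stochastic gradient methods in general, convergence of the gradients under Lipschitz smoothness was proved by Bertsekas and Tsitsiklis [4]. The simplest earlier proof we know is Orabona's [5]; see also [6]. It combines convergence of an $L^2$-bounded martingale with a lemma on sequences that extends [7]. The excursion argument remains inside that lemma, as it does in the framework of Li and Milzarek [8] and in the recent [9, Lemma A.3].

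The closest idea to ours is Bottou's [10], also used in [11, Cor. 4.12], of expanding the *squared* gradient norm along the iterates. For the square, the noise must be averaged out of the first-order term, and this is done there under additional smoothness assumptions. For the cube, the first-order term is absolutely summable and a Lipschitz gradient suffices. We are not aware of an earlier use of the cube for this purpose.

The supporting lemmas adapt known ideas: likelihood-ratio differentiation [12], [13], random horizons [3], smoothness from moment bounds on the score (shown in [14] for twice differentiable policies), and contraction of consensus over a communication window [15]. We prove everything we use from them. The simplifications are as follows.

1) *Almost Sure Convergence:* An algebraic identity and an absolutely convergent series replace both the martingale theorem and the excursion argument.

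2) *Gradient Estimation:* We let each agent act on its own copy of the parameters from the outset. One Lipschitz function of these copies then gives both the smoothness of $\Phi$ and the bias of the estimator, including the effect of inconsistent beliefs on the sampled trajectory.

3) *Consensus:* We need only square summability of the expected belief errors. No decay rate is derived, and the stepsizes need not be polynomial or monotone.

## II. Parametrized Policies in Markov Potential Games

### A. Notation

The agents are $\mathcal N=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean norm. A joint parameter is $\theta=(\theta_1,\dots,\theta_N)\in\mathbb R^M$, and $\nabla_i$ is the gradient in the block $\theta_i$. A *profile* $x=(x^1,\dots,x^N)\in(\mathbb R^M)^N$ assigns a full copy of the joint parameter to each agent. We write $\bar\theta=(\theta,\dots,\theta)$. The letter $C$ denotes a finite deterministic constant, independent of time indices and parameter values, that may change from line to line.

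### B. Markov Potential Games

The game has standard Borel state and action spaces, a transition kernel, measurable rewards $r_i(s,a)$, and a discount factor $\gamma\in(0,1)$. Fix an arbitrary initial state $s_0$, and let $z_k=(s_k,a_k)$ be the state and joint action at stage $k$. The policy of agent $n$ is a density $\pi_{n,\theta}(\cdot\mid s)$ with respect to a fixed $\sigma$-finite measure.

Under a profile $x$, the agents act independently given the state, and agent $n$ uses $\pi_{n,x^n}$. We write $\mathbb E_x$ for the resulting expectation, and $Q_i^x$ and $V_i^x$ for agent $i$'s discounted action-value and value functions. The utility of agent $i$ is

$$
u_i(\theta)=\sum_{k\ge0}\gamma^k\,\mathbb E_{\bar\theta}[r_i(z_k)]. \tag{1}
$$

**Definition 1 (Potential).** A function $\Phi:\mathbb R^M\to\mathbb R$ is a potential for the game if $\nabla_i\Phi=\nabla_iu_i$ on $\mathbb R^M$ for every $i$.

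We assume throughout that a potential exists.

## III. Networked Policy Gradient Play

Policy gradients are expectations in which both the integrand and the law depend on the parameter. The following lemma handles all such expectations that we need.

Let $p_x$, $x\in\mathbb R^d$, be positive probability densities with respect to a $\sigma$-finite measure $\mu$, differentiable in $x$, with score $S_x=\nabla_x\log p_x$. Call a family $f_x$ of measurable vector-valued functions *$K$-regular* if, for all $x,y,z$,

$$
\|f_x(z)-f_y(z)\|\le K\|x-y\|,\qquad \int\|f_x\|^2p_x\,d\mu\le K^2 .
$$

**Lemma 1 (Likelihood Ratios).** *Suppose $S_x$ is $K$-regular.*

*(i) If $f_x$ is $K$-regular, then $x\mapsto\int f_xp_x\,d\mu$ is bounded by $K$ and is $(K+K^2)$-Lipschitz.*

*(ii) If $r$ is a bounded measurable real function, then $\nabla_x\int rp_x\,d\mu=\int rS_xp_x\,d\mu$. In particular, $\int S_xp_x\,d\mu=0$.*

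We prove this in Appendix A. The rest of this section recalls the algorithm of [1].

### A. Stochastic Gradient Updates

At iteration $t\ge0$, agent $i$ holds a belief $\hat\theta^i_t=(\hat\theta^i_{j,t})_{j\in\mathcal N}\in\mathbb R^M$ with $\hat\theta^i_{i,t}=\theta_{i,t}$. The agents play a fresh episode under the profile $\hat\theta_t=(\hat\theta_t^1,\dots,\hat\theta_t^N)$. They use independently drawn horizons with

$$
\mathbb P(\mathcal T_1=k)=(1-\gamma)\gamma^k,\qquad \mathbb P(\mathcal T_2\ge k)=\gamma^{k/2}\qquad(k\ge0).
$$

Let $\hat Q_i=\sum_{k=0}^{\mathcal T_2}\gamma^{k/2}r_i(z_{\mathcal T_1+k})$, and let $\hat V_i(s)$ be the same kind of sum along an independent rollout from state $s$. The reward estimate $\hat R_i$ is any one of

$$
\hat Q_i,\qquad \hat Q_i-\hat V_i(s_{\mathcal T_1}),\qquad r_i(z_{\mathcal T_1})+\gamma\hat V_i(s_{\mathcal T_1+1})-\hat V_i(s_{\mathcal T_1}). \tag{2}
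$$

Agent $i$ evaluates all scores at its own belief and updates

$$
\theta_{i,t+1}=\theta_{i,t}+\alpha_tg_{i,t},\qquad
g_{i,t}=\frac{\hat R_i}{1-\gamma}\sum_{n\in\mathcal N}\nabla_i\log\pi_{n,\hat\theta^i_t}(a_{n,\mathcal T_1}\mid s_{\mathcal T_1}). \tag{3}
$$

We write $g_t=(g_{i,t})_{i\in\mathcal N}$. The $\sigma$-algebra $\mathcal F_t$ contains the history before episode $t$, including $\theta_t$ and $\hat\theta_t$.

### B. Beliefs and Communication

Given networks $(\mathcal N,\mathcal E_t)$ with neighborhoods $\mathcal N_{i,t}=\{l:(i,l)\in\mathcal E_t\}$, the beliefs follow

$$
\hat\theta^i_{j,t+1}=\sum_{l\in\mathcal N}w^i_{jl,t}\,\hat\theta^l_{j,t}\qquad(i\ne j). \tag{4}
$$

**Assumption 1.** The edges that occur infinitely often contain a path from every agent to every other. For some $T_{\mathcal G}\ge1$, each such edge occurs in every window of $T_{\mathcal G}$ consecutive iterations.

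**Assumption 2.** There is $h\in(0,1)$ such that, for all $t$ and $i\ne j$, the weights $w^i_{jl,t}$ sum to one over $l$, are at least $h$ for $l\in\mathcal N_{i,t}\cup\{i\}$, and vanish otherwise.

**Assumption 3.** The belief error $e_t:=\max_{i,j}\|\hat\theta^i_{j,t}-\theta_{j,t}\|$ satisfies $\mathbb Ee_0<\infty$.

## IV. Convergence of Networked Policy Gradient Play

**Assumption 4.** The stepsizes are positive and deterministic, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

**Assumption 5.** There is $R<\infty$ with $|r_i|\le R$ for every $i$.

**Assumption 6.** The scores $\nabla_i\log\pi_{n,\theta}(a_n\mid s)$ exist and are Lipschitz in $\theta$, uniformly in $i,n,s,a_n$. Their second moments under $a_n\sim\pi_{n,\theta}(\cdot\mid s)$ are bounded uniformly in $i,n,s,\theta$.

These conditions follow from Assumptions 1–6 of [1], where the stepsizes are restricted to $\alpha_t=\Theta(t^{-\beta})$ with $\beta\in(1/2,1)$.

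**Theorem 1.** *Under Assumptions 1–6, for every initial state and each estimator in (2), the iterates (3)–(4) satisfy $\nabla\Phi(\theta_t)\to0$ almost surely.*

**Theorem 2.** *If moreover $\alpha_t=\Theta(t^{-\beta})$ with $\beta\in(1/2,1)$, then the first time $T_\epsilon$ at which $\mathbb E\|\nabla\Phi(\theta_t)\|^2\le\epsilon$ satisfies $T_\epsilon=\mathcal O(\epsilon^{-1/(1-\beta)})$.*

Since $1-\beta=\min\{\beta,1-\beta\}$, this is the bound of [1, Theorem 2], whose exponent tends to $2$ as $\beta\downarrow1/2$. Appendices C and D deduce both theorems from Lemma 4 below.

### A. Key Intermediate Results

We first split the update direction into an unbiased part and a part controlled by the belief error.

**Lemma 2 (Smoothness and Bias).** *Under Assumptions 5–6, $\Phi$ is bounded, and $\nabla\Phi$ is bounded and Lipschitz. Moreover, $g_t=G_t+b_t$ with*

$$
\mathbb E[G_t\mid\mathcal F_t]=\nabla\Phi(\theta_t),\qquad
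\mathbb E[\|G_t\|^2\mid\mathcal F_t]\le C,\qquad
\|b_t\|\le Ce_t. \tag{5}
$$

Appendix B contains the proof. Assumption 3 provides only a first moment of the belief error, so we never square $b_t$.

**Lemma 3 (Square-Summable Belief Errors).** *Under Assumptions 1–6, $\sum_t(\mathbb Ee_t)^2<\infty$.*

*Proof.* Fix $j$. Let $y_t=(\|\hat\theta^i_{j,t}-\theta_{j,t}\|)_{i\ne j}$, and let $A_t=(w^i_{jl,t})_{i,l\ne j}$, a substochastic matrix. Subtract $\theta_{j,t+1}$ from (4). Since $\hat\theta^j_{j,t}=\theta_{j,t}$, we get, entrywise,

$$
y_{t+1}\le A_ty_t+\alpha_t\|g_t\|\mathbf 1. \tag{6}
$$

Put $m=NT_{\mathcal G}$ and $q=1-h^m$. Consider a walk that starts at $i$, stops on reaching $j$, and otherwise moves from $n$ to $l$ with probability $w^n_{jl,\tau}$ at the successive steps $\tau=t+m-1,\dots,t$. The $i$th row sum of $A_{t+m-1}\cdots A_t$ is the probability that this walk does not reach $j$.

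The walk can follow a path of fewer than $N$ edges from Assumption 1, waiting at each vertex until the next edge appears. This takes at most $m$ steps, each of probability at least $h$. Every row sum is therefore at most $q$, and iterating (6) gives

$$
e_{t+m}\le qe_t+\sum_{\tau=t}^{t+m-1}\alpha_\tau\|g_\tau\|. \tag{7}
$$

Let $d_t=\mathbb Ee_t$. By (5), $\mathbb E\|g_t\|\le C(1+d_t)$, so each $d_t$ is finite by (6) and induction. Take expectations in (7) and square, using $(qa+b)^2\le qa^2+b^2/(1-q)$:

$$
d_{t+m}^2\le qd_t^2+C\sum_{\tau=t}^{t+m-1}\alpha_\tau^2(1+d_\tau^2).
$$

Summing over $0\le t\le T-m$ yields

$$
\sum_{t=0}^T(1-q-C\alpha_t^2)\,d_t^2\le\sum_{t<m}d_t^2+C\sum_{t\ge0}\alpha_t^2 .
$$

The right side is finite and independent of $T$. All but finitely many coefficients on the left exceed $(1-q)/2$, which proves the claim. ∎

The next lemma is the main step. Its two conclusions come from expanding $\Phi$ and $\|\nabla\Phi\|^3$ along the same update.

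**Lemma 4 (Finite Variation of the Cube).** *Under Assumptions 1–6, $X_t=\|\nabla\Phi(\theta_t)\|$ satisfies*

$$
\sum_t\alpha_t\,\mathbb EX_t^2<\infty
\qquad\text{and}\qquad
\sum_t\mathbb E\,|X_{t+1}^3-X_t^3|<\infty. \tag{8}
$$

*Proof.* Let $\eta_t=\alpha_t^2\|G_t\|^2+\alpha_t\|b_t\|$. By (5), Lemma 3, and the Cauchy–Schwarz inequality,

$$
\sum_t\mathbb E\eta_t\le C\sum_t(\alpha_t^2+\alpha_t\,\mathbb Ee_t)<\infty .
$$

Set $\theta'_t=\theta_t+\alpha_tG_t$. By Lemma 2, both $\Phi$ and $\|\nabla\Phi\|^3$ are Lipschitz. Moving from $\theta_t'$ to $\theta_{t+1}$ thus changes each by at most $C\alpha_t\|b_t\|$.

Since $\nabla\Phi$ is Lipschitz, expanding $\Phi$ from $\theta_t$ to $\theta_t'$ gives

$$
\Phi(\theta_{t+1})-\Phi(\theta_t)\ge\alpha_t\langle\nabla\Phi(\theta_t),G_t\rangle-C\eta_t .
$$

The first term on the right has expectation $\alpha_t\mathbb EX_t^2$. The left side telescopes and $\Phi$ is bounded, so the first series in (8) converges.

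Now let $Y_t=\|\nabla\Phi(\theta_t')\|$. Both $X_t$ and $Y_t$ are bounded by a constant, and $|Y_t-X_t|\le C\alpha_t\|G_t\|$. The identity

$$
Y^3-X^3=3X^2(Y-X)+(Y+2X)(Y-X)^2
$$

therefore gives

$$
|X_{t+1}^3-X_t^3|\le C\alpha_tX_t^2\|G_t\|+C\eta_t .
$$

Since $X_t$ is $\mathcal F_t$-measurable and $\mathbb E[\|G_t\|\mid\mathcal F_t]\le C$, the right side has expectation at most $C\alpha_t\mathbb EX_t^2+C\,\mathbb E\eta_t$. Both terms are summable. ∎

**Remark 1 (Other Conventions).** The proof of [1, Lemma 4] lets agent $j$ transmit its parameter after the gradient step rather than before it. This multiplies the last term in row $i$ of (6) by $1-w^i_{jj,t}\le1$, so our proof is unchanged. One may also suppose that $g_{i,t}$ comes from an episode in which all policies use $\hat\theta_t^i$, or all use $\theta_t$. Appendix B then applies block by block with $x$ equal to that profile, since it needs only that $x$ is $\mathcal F_t$-measurable and $\|x-\bar\theta_t\|\le Ce_t$.

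## V. Conclusions

We recovered the almost sure convergence and the iteration complexity of networked policy gradient play from two convergent series. The first is the standard ascent estimate, and the second shows that the same estimate controls the total variation of $\|\nabla\Phi(\theta_t)\|^3$. The argument of Lemma 4 applies to any bounded objective with a bounded Lipschitz gradient, provided the noise has bounded conditional variance and the bias satisfies $\sum_t\alpha_t\mathbb E\|b_t\|<\infty$.

## Appendix

### A. Proof of Lemma 1

Let $x_\lambda=x+\lambda v$ for $\lambda\in[0,1]$. For each $z$, the map $\lambda\mapsto f_{x_\lambda}(z)p_{x_\lambda}(z)$ is the product of a Lipschitz function and a $C^1$ function. The product rule gives

$$
\|f_{x+v}p_{x+v}-f_xp_x\|\le\|v\|\int_0^1\big(K+\|f_{x_\lambda}\|\,\|S_{x_\lambda}\|\big)\,p_{x_\lambda}\,d\lambda .
$$

By Tonelli's theorem and the Cauchy–Schwarz inequality, the $\mu$-integral of the right side is at most $(K+K^2)\|v\|$. Cauchy–Schwarz also gives $\|\int f_xp_x\,d\mu\|\le K$. This proves (i).

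For (ii), let $H(x)=\int rS_xp_x\,d\mu$. This function is continuous by (i), after enlarging $K$ if necessary. Fubini's theorem gives

$$
\int r\,(p_{x+v}-p_x)\,d\mu=\int_0^1\langle H(x_\lambda),v\rangle\,d\lambda ,
$$

so $H$ is the gradient. The last claim is the case $r=1$. ∎

### B. Proof of Lemma 2

Define $\psi_{i,x}(s,a)=\sum_n\nabla_i\log\pi_{n,x^n}(a_n\mid s)$ and $F=(F_i)_{i\in\mathcal N}$ by

$$
F_i(x)=\sum_{k\ge0}\gamma^k\,\mathbb E_x\Big[r_i(z_k)\sum_{l=0}^k\psi_{i,x}(z_l)\Big]. \tag{9}
$$

*Smoothness.* Under $x$, the trajectory $(z_0,\dots,z_k)$ has density $\prod_{l\le k}\prod_n\pi_{n,x^n}(a_{n,l}\mid s_l)$ with respect to a $\sigma$-finite measure that incorporates the transitions and does not depend on $x$. By Assumptions 5–6 and Minkowski's inequality, both the score of this density and the $k$th integrand in (9) are $C(k+1)$-regular. Since $\sum_k\gamma^k(k+1)^2<\infty$, Lemma 1(i) shows that (9) converges uniformly and that $F$ is bounded and Lipschitz.

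By Lemma 1(ii) and the chain rule, differentiating (1) term by term in $\theta_i$ gives (9) at $x=\bar\theta$. Uniform convergence justifies the termwise differentiation. Hence

$$
\nabla\Phi(\theta)=F(\bar\theta),
$$

which is bounded and Lipschitz. Changing the block $\theta_i$ alone changes $\Phi$ exactly as it changes $u_i$, and $|u_i|\le R/(1-\gamma)$. Changing the blocks one at a time gives $\sup\Phi-\inf\Phi\le2NR/(1-\gamma)$.

*Bias.* Condition on $\mathcal F_t$, put $x=\hat\theta_t$, and define $\tilde g=(\tilde g_i)_{i\in\mathcal N}$ by

$$
\tilde g_i=\frac{\hat R_i}{1-\gamma}\,\psi_{i,x}(z_{\mathcal T_1}).
$$

This is $g_{i,t}$ with each score evaluated at the parameter that generated the corresponding action. All three estimators obey $|\hat R_i|\le3R/(1-\sqrt\gamma)$, so Assumption 6 gives

$$
\mathbb E[\|\tilde g\|^2\mid\mathcal F_t]\le C,\qquad \|g_t-\tilde g\|\le Ce_t. \tag{10}
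$$

Because $\gamma^{k/2}\,\mathbb P(\mathcal T_2\ge k)=\gamma^k$, the rollouts are unbiased for $Q_i^x$ and $V_i^x$. Given $z_{\mathcal T_1}=(s,a)$, the first estimator in (2) thus has mean $Q_i^x(s,a)$. The other two have mean $Q_i^x(s,a)-V_i^x(s)$, using the Bellman equation for the third.

By Lemma 1(ii) applied to each $\pi_{n,\theta}(\cdot\mid s)$, the vector $\psi_{i,x}$ has mean zero given the state. The baseline $V_i^x$ therefore drops out, and

$$
\mathbb E[\tilde g_i\mid\mathcal F_t]=\sum_{l\ge0}\gamma^l\,\mathbb E_x\big[Q_i^x(z_l)\,\psi_{i,x}(z_l)\big]=F_i(x).
$$

The last equality follows by substituting $Q_i^x(z_l)=\sum_{k\ge l}\gamma^{k-l}\,\mathbb E_x[r_i(z_k)\mid z_l]$ and exchanging the absolutely convergent sums.

Finally, set $G_t=\tilde g-F(x)+F(\bar\theta_t)$ and $b_t=g_t-G_t$. Since $F$ is bounded and Lipschitz and $\|x-\bar\theta_t\|\le Ce_t$, (5) follows from (10). ∎

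### C. Proof of Theorem 1

By (8) and Tonelli's theorem, almost surely both $\sum_t|X_{t+1}^3-X_t^3|$ and $\sum_t\alpha_tX_t^2$ are finite. Finiteness of the first sum shows that $X_t$ converges. Finiteness of the second, together with $\sum_t\alpha_t=\infty$, forces the limit to be zero. ∎

### D. Proof of Theorem 2

We use the standard deduction from (8), as in [8]:

$$
\min_{\tau\le t}\mathbb EX_\tau^2\le\frac{\sum_{\tau\ge0}\alpha_\tau\mathbb EX_\tau^2}{\sum_{\tau\le t}\alpha_\tau}=\mathcal O\big(t^{-(1-\beta)}\big).
$$

The right side is at most $\epsilon$ for some $t=\mathcal O(\epsilon^{-1/(1-\beta)})$. ∎
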